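\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\su}{\mathfrak{su}}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

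\title{Lie PCA without tangent spaces:\\ Symmetries of generic orbits from boundedly many moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie PCA estimates the symmetries of a manifold from its tangent spaces.
We show that for a generic orbit of an unknown compact connected group of linear isometries, moments can replace the tangent spaces, and that the order required is bounded by an absolute constant.
Together with one data point, these moments determine the orbit up to complex and quaternionic phases, and both ambiguities are unavoidable.
For unitary groups, order four suffices.
When there are no such phases, the orbit can be recovered exactly from polynomially many points by linear algebra, whatever its dimension.
\end{abstract}

\section{Introduction}

The symmetries of a data set allow one to turn a few examples into many, but they often have to be learned first.
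To this end, Cahill, Mixon and Parshall~\cite{CMP} introduced Lie PCA, which finds the linear vector fields that are tangent to a manifold at its sample points.
They determined how many exact tangent spaces this takes for affine subspaces and quadrics.
Otto et al.~\cite{Otto} extended the nullspace approach to general group actions.
Ennes and Tinarrage~\cite{ET} combined Lie PCA with a search over the representations of a given compact group in order to detect orbits.
Biaggi et al.~\cite{Biaggi} compute the symmetry algebra of a variety from a parametrization.
For a manifold, each of these methods works from tangent spaces.
When only points are available, the tangent spaces come from local PCA, which typically calls for a sample whose size is exponential in the dimension of the manifold.

Moments, on the other hand, can be estimated without close neighbors.
They are the standard tool for recovering an orbit of a \emph{known} group~\cite{Bandeira}.
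For unknown \emph{finite} groups, Hagemeyer~\cite{Hagemeyer} uses moments to find reflection symmetries, Mixon and Vose~\cite{MV} recover the group from a few complete generic orbits, and Soleymani et al.~\cite{Soleymani} find a subgroup of a known finite group in polynomial time.
We are not aware of a comparable guarantee for an unknown connected group.

In this paper, we are given points from an orbit $Gx\subseteq\R^d$, where $G\leq\OO(d)$ is compact and connected and $x$ is generic.
We are told nothing about the group, its dimension, or its representation.
How many moments reveal the symmetries?
One might expect the answer to grow with $G$, since it does so even for orbit recovery with a known group.
For example, if $\SO(m)$ conjugates a symmetric matrix, then the first $t$ moments only record $t$ power sums of the $m$ eigenvalues.
Nevertheless, we prove that \emph{an absolute number of moments suffices for all groups and all representations}.
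If $H$ is the connected stabilizer of these moments, then $[H,H]x=[G,G]x$, up to unit quaternions acting on any standard symplectic summands.
Thus, the moments supply the symmetries, and a single data point selects the orbit.

The closest antecedents lie in representation theory.
Zeier and Zimbor\'as~\cite{ZZ} showed that the commutant of the tensor square distinguishes a compact semisimple Lie algebra from its subalgebras, in the spirit of Larsen's alternative~\cite{Katz}.
Our use of the Casimir tensor in the unitary case is in that tradition.
Such results use all invariant tensors of order four, whereas an orbit provides only one symmetric tensor of each order.
Following Schwarz~\cite{Schwarz}, who studied the linear maps that preserve an entire orbit, we control the remaining ambiguity with Onishchik's theory of factorizations.
See also~\cite{GG} for stabilizers of invariant polynomials on irreducible representations of simple groups.

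Section~2 derives a moment version of Lie PCA.
Section~3 bounds the number of moments it needs and shows that the exceptions in our theorems are necessary.
Section~4 gives a polynomial-time solution to the density estimation problem for generic orbits, and Section~5 lists what remains open.

\section{Derivation of moment Lie PCA}

Throughout, $G\leq\OO(d)$ is closed and connected.
We write $\g$ for its Lie algebra, and $G'$ and $\g'$ for the commutator subgroup and subalgebra, with the same convention for other groups.
A \textbf{covariant} is an equivariant polynomial map.
The \textbf{moments} of $x\in\R^d$ are the Haar averages
\[
\M_k(x):=\int_G(gx)^{\otimes k}\,dg.
\]
Let $H_t(x)$ denote the identity component of the subgroup of $\OO(d)$ that fixes $\M_k(x)$ for every $k\in[t]$.
Then $G\leq H_t(x)$, and
\[
\h_t(x)=\{A\in\so(d):A\cdot\M_k(x)=0\text{ for every }k\in[t]\},
\]
where $A$ acts on tensors by the product rule.
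This is the kernel of a positive semidefinite operator, and so we may estimate it by a spectral method; see Algorithm~\ref{alg}.
The following lemma relates moments to equations and shows that isotropic noise does not change the kernel.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Sample $\{z_i\}_{i\in[n]}$ in $\R^d$ and order $t\in\mathbb{N}$}
\KwResult{Estimate of $\h_t(x)'$}
Define $\Sigma$ on $\so(d)$ by $\langle\Sigma A,A\rangle:=\sum_{k\in[t]}\|A\cdot\frac1n\sum_{i\in[n]}z_i^{\otimes k}\|^2$.\\
Compute the orthonormal eigenvectors $\{A_a\}$ of $\Sigma$ with eigenvalue at most $n^{-1/4}$.\\
Output the span of the eigenvectors of $\sum_{a,b}[A_a,A_b]\otimes[A_a,A_b]$ with eigenvalue greater than $n^{-1/4}$.
\caption{Moment Lie PCA\label{alg}}
\end{algorithm}

\begin{lemma}
\label{lem.equations}
Let $H$ be a closed group with $G\leq H\leq\OO(d)$.
\begin{itemize}
\item[(a)]
If $H$ fixes $\M_k(x)$ for $k\leq2s$, then every polynomial of degree at most $s$ that vanishes on $Gx$ also vanishes on $Hx$.
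In particular, every $G$-invariant of degree at most $s$ is constant on $Hx$.
\item[(b)]
If every $G$-invariant of degree at most $t$ is constant on $Hx$, then $H$ fixes $\M_k(x)$ for $k\leq t$.
\item[(c)]
Adding independent $\OO(d)$-invariant noise $\xi$ with $t$ finite moments does not change the stabilizer in $\OO(d)$ of the first $t$ moments.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $f$ is such a polynomial and $h\in H$, then $\int_Gf(hgx)^2dg=\int_Gf(gx)^2dg=0$.
(b) The entries of $\M_k$ are $G$-invariants, and so $\M_k(x)=\int_H\M_k(hx)\,dh=\int_H(hx)^{\otimes k}dh$.
(c) The map $f\mapsto\mathbb{E}f(\cdot+\xi)$ on polynomials of degree at most $t$ is $\OO(d)$-equivariant and preserves leading terms, so it is invertible.
\end{proof}

The second moment already splits the problem into irreducible pieces.
For an irreducible $G$-module $U$, put $\F:=\End_G(U)\in\{\R,\C,\HH\}$ and write $U=\F^p$.
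The $U$-isotypic component of $\R^d$ is then a matrix space $\F^{p\times q}$ on which $G$ acts from the left.
Let $V=\bigoplus_jW_j$ consist of $\min(p,q)$ copies of each $U$.
Let $\mathcal{S}$ denote the set of $x=(x_j)\in V$ whose components are unit vectors, with those in copies of the same $U$ being $\F$-orthogonal.
This is a product of Stiefel manifolds.
For $x\in\mathcal{S}$, let $H(x)$ denote the identity component of the stabilizer of the first $t$ moments in $\prod_j\SO(W_j)$.

\begin{lemma}
\label{lem.normal}
Take $t\geq2$ and a standard Gaussian $z\in\R^d$.
Almost surely, there is a $G$-equivariant isometry $\operatorname{span}Gz\to V$ that takes $z$ to $(\sigma_jx_j)$ with $\sigma_j>0$ and $x\in\mathcal{S}$, takes the eigenspaces of $\M_2(z)$ in $\operatorname{span}Gz$ to the $W_j$, and takes the restriction of $H_t(z)$ into $H(x)$.
Moreover, $x$ may be taken to be uniformly distributed on $\mathcal{S}$.
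\end{lemma}

\begin{proof}
Take the singular value decomposition of each isotypic component of $z$, with random phases.
The right singular vectors give the isometry, and the left singular vectors form a uniform point $x\in\mathcal{S}$.
The average $\int_Ggx_i(gx_j)^\top dg$ is the orthogonal projection of $x_ix_j^\top$ onto $\Hom_G(W_j,W_i)$.
It vanishes for $i\neq j$ and equals $\operatorname{id}/\dim W_j$ for $i=j$.
The eigenvalues $\sigma_j^2/\dim W_j$ are almost surely distinct, and so $H_t(z)$ preserves each $W_j$.
Finally, rescaling the summands commutes with $\prod_j\SO(W_j)$.
\end{proof}

\section{Moment complexity of Lie PCA}

We call an irreducible $G$-module \textbf{transitive} if it is one-dimensional or $G$ acts transitively on its unit sphere.
It is a \textbf{quaternionic sphere} if it is $\HH^m$ for some $m\geq1$ with $G$ acting as $\Sp(m)$, $\Sp(m)\U(1)$ or $\Sp(m)\Sp(1)$.
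(This includes $\SU(2)$ on $\C^2$ and $\SO(4)$ on $\R^4$.)
Our main result is the following:

\begin{theorem}
\label{thm.real}
There is an absolute constant $t_0$ such that for every $t\geq t_0$, every $d$, every closed connected $G\leq\OO(d)$ and almost every $x\in\R^d$, the group $H:=H_t(x)$ satisfies the following:
\begin{itemize}
\item[(a)]
If no irreducible summand of $\R^d$ is a quaternionic sphere, then $H'x=G'x$.
\item[(b)]
In general, $G'x\subseteq H'x\subseteq CG'x$.
Here, $C$ is a product of copies of $\Sp(1)$, with one copy acting by scalars on each eigenspace of $\M_2(x)$ that is a quaternionic sphere.
\end{itemize}
\end{theorem}

Over the complex numbers, we obtain the optimal order, there are no exceptional summands, and the data may come from any number of unlabeled orbits:

\begin{theorem}
\label{thm.complex}
Select any closed connected $G\leq\U(d)$ and any $\ell\geq1$.
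Given $\ell$ points in $\C^d$, obtain $z$ by applying a Haar-random member of $G$ to one of them, chosen uniformly.
Let $H$ denote the identity component of the stabilizer in $\U(d)$ of $\mathbb{E}[zz^*]$ and $\mathbb{E}[zz^*\otimes zz^*]$.
For almost every choice of the $\ell$ points, it holds that $H'y=G'y$ for every $y$ in the span of their orbits.
\end{theorem}

We first collect the classical results that we need.
For an irreducible complex module $\W$ of a compact connected group $K$, the \textbf{highest weight variety} $Y_K\subseteq\mathbb{P}(\W)$ is the orbit of a highest weight line.
It is the only closed orbit of the complexified group, and so $K\leq H\leq\U(\W)$ implies $Y_K\subseteq Y_H$.
All dimensions of manifolds are real.
For a compact Lie algebra $\kk$, let $\kk^+$ and $\kk^-$ denote the sums of its simple ideals of rank at least two and of rank one, respectively.

\begin{proposition}
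\label{prop}
\leavevmode
\begin{itemize}
\item[(a)]
\textup{(\cite{MS,Borel}; see \cite[7.13]{Besse})}
The compact connected linear groups that are transitive on a sphere are $\SO(m)$, $\SU(m)$, $\U(m)$, $\Sp(m)$, $\Sp(m)\U(1)$ and $\Sp(m)\Sp(1)$ in their standard representations, $G_2$ on $\R^7$, $\operatorname{Spin}(7)$ on $\R^8$, and $\operatorname{Spin}(9)$ on $\R^{16}$.
\item[(b)]
\textup{(Kostant; see~\cite{Lichtenstein})}
If $\W$ has highest weight $\lambda$, then the cone over $Y_K$ consists of all $w$ for which $w\otimes w$ lies in the component of highest weight $2\lambda$.
\item[(c)]
\textup{(\cite{On62,Demazure})}
Let $S$ be simple with a nontrivial irreducible complex module $U$.
The holomorphic vector fields on $Y_S$ form the algebra $\s_\C$, with three families of exceptions.
In these, they form $\hat\s_\C$ for a larger algebra $\hat\s\subseteq\su(U)$:
\[
\begin{array}{llll}
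\s=\mathfrak{sp}(m),&\hat\s=\su(2m),&U\text{ a Cartan power of }\C^{2m},&m\geq2;\\
\s=\g_2,&\hat\s=\so(7),&U\text{ a Cartan power of }\C^7;&\\
\s=\so(2m-1),&\hat\s=\so(2m),&U\text{ a Cartan power of the spin module},&m\geq4.
\end{array}
\]
\item[(d)]
\textup{(\cite{On62})}
A compact simple Lie algebra of symplectic or exceptional type is not the sum of two proper subalgebras.
\item[(e)]
\textup{(\cite{On69})}
If a compact Lie algebra $\n$ is the sum of subalgebras $\mathfrak{a}$ and $\mathfrak{b}$, then $\n^+=\mathfrak{a}^++\mathfrak{b}^+$.
\end{itemize}
\end{proposition}

Suppose $K\leq\U(\W)$ is irreducible, and write $\kk'=\bigoplus_i\s_i$ and $\W=\bigotimes_iU_i$.
An \textbf{enlargement} of $\kk'$ is obtained by replacing $\s_i$ with $\hat\s_i$ for some (possibly none) of the pairs $(\s_i,U_i)$ that appear in Proposition~\ref{prop}(c).

\begin{lemma}
\label{lem.enlarge}
If a compact connected group $H$ with $K\leq H\leq\U(\W)$ preserves $Y_K$, then $\h'$ is an enlargement of $\kk'$.
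So is every subalgebra between $\kk'$ and $\h'$.
\end{lemma}

\begin{proof}
The variety $Y_K=\prod_iY_{S_i}$ is connected and spans, and so a traceless operator that is tangent to it is determined by the vector field it induces.
Holomorphic vector fields on a compact product split over the factors.
Hence, $\h'$ lies in the largest enlargement.
The quotients $\hat\s_i/\s_i$ are irreducible and pairwise nonisomorphic as $\kk'$-modules, and the claims follow.
\end{proof}

A single quartic invariant rules out almost all enlargements:

\begin{lemma}
\label{lem.exclude}
Let $\W=U\otimes U_0$ be an irreducible complex $G$-module, where a simple ideal $\s\subseteq\g$ acts on $U$ as in one of the exceptions in Proposition~\ref{prop}(c).
Exclude the cases in which $U_0=\C$ and $U$ is $\C^{2m}$ for $\mathfrak{sp}(m)$, $\C^7$ for $\g_2$, or $\C^8$ for $\so(7)$.
Then there is a $G$-invariant $f$ of bidegree $(2,2)$ such that
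\[
B:=\{y\in\W:f\text{ is constant on }\hat Sy\}
\]
has measure zero.
If $\W$ has a $G$-invariant quaternionic structure, then $\Sp(1)B$ also has measure zero.
\end{lemma}

\begin{proof}
Define $\mu\colon\W\to\hat\s$ by $\langle\mu(y),A\rangle=\operatorname{Im}\langle Ay,y\rangle$.
Let $\Pi$ denote orthogonal projection onto $\s$, and put $f:=\|\Pi\mu\|^2$.
Take $y\in B$ and conjugate $\mu(y)$ to an element $\eta$ of the standard Cartan subalgebra of $\hat\s$.
In the three families, $\|\eta-\Pi\eta\|^2$ is proportional to
\[
\sum_{a\in[m]}(\eta_{2a-1}+\eta_{2a})^2,
\qquad
(\eta_1+\eta_2+\eta_3)^2,
\qquad
\eta_m^2,
\]
and this quantity is constant on the Weyl orbit of $\eta$.
In the first family, it follows that $(\eta_a-\eta_b)(\eta_c-\eta_e)=0$ for distinct $a,b,c,e$, and so all but one of the coordinates agree.
In the second, at most one coordinate is nonzero.
In the third, all coordinates have the same absolute value.
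In each case, $\mu(B)$ lies in a semialgebraic cone of dimension $\dim Y_S+1$.

Next, we claim that some $S$-orbit has dimension at least $\dim Y_S+4$.
A highest weight vector $v$ has an orbit of dimension $\dim Y_S+1$.
Its $\s$-weight $\lambda$ is $k$ times the fundamental weight of a simple root $\alpha$, and its annihilator $\mathfrak{l}\subseteq\s$ is $\mathfrak{sp}(m-1)$, $\su(2)$ or $\su(m-1)$.
This algebra acts nontrivially on the complex space $(\s_\C v)^\perp$.
Indeed, if $\dim U_0>1$, then this space contains a copy of $U$.
If $k\geq2$, then it contains the weight $\lambda-k\alpha$.
The remaining case is the spin module with $m\geq5$, where it contains the weight $\lambda-e_1-e_2-e_3$.
Both weights are nonzero on the Cartan subalgebra of $\mathfrak{l}$.
Now take a highest weight vector $u$ of a nontrivial irreducible $\mathfrak{l}$-submodule of $(\s_\C v)^\perp$.
Then $\dim\mathfrak{l}u\geq3$, and the slice theorem gives the claim for $v+\epsilon u$ with $\epsilon$ small.

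Let $B_0$ consist of the points of $B$ whose $S$-orbits have the largest dimension that occurs in $\W$.
At such a point, $d\mu$ has rank $\dim\hat Sy\geq\dim Y_S+4$.
Its restriction to any submanifold of $B_0$ has rank at most $\dim Y_S+1$.
As such, the semialgebraic set $B_0$ has codimension at least $3$.
Since $B_0$ is $\U(1)$-invariant, $\Sp(1)B_0$ has codimension at least $1$.
Finally, the points with smaller $S$-orbits form a null set that is invariant under the centralizer of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.complex}]
Stack the isotypic components of the $\ell$ points into matrices in $\C^{\ell p\times q}$ and repeat the proof of Lemma~\ref{lem.normal}.
The span of the orbits becomes $V=\bigoplus_jW_j$, and the $\ell$ points become a member $x$ of a product $\mathcal{S}$ of complex Stiefel manifolds, with $x_j\in W_j^\ell$.
We may replace $G$ by its image and take $H$ to be the connected stabilizer of the fourth moment in $L:=\prod_j\U(W_j)$.

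Only countably many closed groups $H$ lie between $G$ and $L$.
Indeed, $L$ has countably many conjugacy classes of closed subgroups, and the conjugates of $H$ that contain $G$ come from the $G$-fixed points of $L/H$.
By Schur's lemma, the centralizer of $G$ in $L$ is central.
Its orbits in the compact manifold of fixed points are open, and so there are finitely many such conjugates.
For each $H$, the points of $\mathcal{S}$ whose fourth moment is $H$-fixed form an analytic subset of a connected manifold, which is either null or everything.
Thus, for almost every $x$, the group $H$ fixes the fourth moment of \emph{every} point of $\mathcal{S}$.

Let $\mathcal{R}$ denote averaging over $G$.
Consider points of $\mathcal{S}$ whose components $x_i$ and $x_j$ are supported on the first of the $\ell$ copies.
We find that $H$ fixes
\begin{itemize}
\item[(i)]
$\mathcal{R}(yy^*\otimes yy^*)$ for every $y\in W_j$, and
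\item[(ii)]
$\mathcal{R}(yy^*\otimes ww^*)$ for $y\in W_i$ and $w\in W_j$ with $i\neq j$, provided $y\perp w$ when $W_i\cong W_j$.
\end{itemize}
The operators in (i) span $\End_G(\operatorname{Sym}^2W_j)$.
Hence, $H$ preserves the highest weight variety of $W_j$ by Proposition~\ref{prop}(b), as well as every $G$-invariant of bidegree $(2,2)$ on $W_j$.
By Lemmas~\ref{lem.enlarge} and~\ref{lem.exclude}, $\h'$ acts on $W_j$ as an enlargement of $\g'$, and this enlargement can only be proper in the three excluded cases.

Suppose a simple ideal $\s\subseteq\g$ with orthonormal basis $\{X_a\}$ acts nontrivially on $W_i$ and $W_j$, where $i\neq j$.
We claim that $H$ fixes
\[
\Omega:=\sum_aX_a|_{W_i}\otimes X_a|_{W_j},
\]
which is a multiple of $\mathcal{R}(X_1|_{W_i}\otimes X_1|_{W_j})$.
If $W_i\not\cong W_j$, this follows from (ii) by diagonalizing $X_1$.
Otherwise, averaging (ii) over orthonormal pairs gives a multiple of $(\dim_\C W_i)\operatorname{id}-\operatorname{swap}$.
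Thus, $H$ commutes with the swap, meaning each $h\in H$ acts in the same way on $W_i$ and $W_j$ up to a phase.
Then (i) extends (ii) to $y=w$, and we may again diagonalize $X_1$.
By the claim, conjugation by $h$ preserves $\s|_{W_i}$ and $\s|_{W_j}$, and it induces orthogonal maps $\phi_i,\phi_j$ of $\s$ with $\phi_i\phi_j^\top=\operatorname{id}$.
Hence, $\phi_i=\phi_j$ for all such pairs, and so $\s$ is an ideal of $\h$.

Now take any simple ideal of $\h$.
It acts on some $W_j$ as $\s$ or $\hat\s$ for a simple ideal $\s\subseteq\g$.
If $\s$ acts on a second summand, then our ideal equals $\s$ by the previous paragraph.
Otherwise, it is generated by $\s$ and acts on $W_j$ alone.
Overall, $H'$ differs from $G'$ only by replacing $S$ with $\hat S$ on direct factors $\C^{2m}$, $\C^7$ or $\C^8$.
There, $S$ and $\hat S$ have the same orbits, since $\Sp(m)$ is transitive on the unit sphere, while $G_2$ and $\operatorname{Spin}(7)$ are transitive on orthonormal pairs in $\R^7$ and $\R^8$.
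\end{proof}

The real case is harder because $\langle Ay,y\rangle=0$ for every skew-symmetric $A$, so that symmetric tensors do not see $\mu$ or $\Omega$ directly.
We will build substitutes from a quadratic covariant.

Let $K\leq\SO(W)$ be compact, connected and irreducible with $\dim W\geq3$.
We say $K$ has \textbf{real type} if $\End_K(W)=\R$, in which case we put $\W:=W\otimes\C$.
Otherwise, $\W$ denotes $W$ with a $K$-invariant complex structure.
Fix an invariant inner product on $\kk'$, and use it to view roots and weights as members of a Cartan subalgebra.
Let $v\in\W$ be a unit highest weight vector of weight $\lambda$.
The \textbf{top vector} is $y_0:=(v+\bar v)/\sqrt2$ in real type, and $y_0:=v$ otherwise.
For $y\in W$, define the symmetric operator $Q_y$ on $\kk'$ by
\[
\langle Q_yX,X\rangle:=\|Xy\|^2.
\]
We call $W$ \textbf{degenerate} if $K$ has real type and $2\lambda$ is a sum of two roots.
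Recall that the only roots that are twice a weight are the long roots of $\mathfrak{sp}(m)$, $m\geq1$.
As such, $2\lambda$ is itself a root only when $\W=\C^{2m}$, in which case $W$ is a quaternionic sphere that does not have real type.

\begin{lemma}
\label{lem.degenerate}
If $W$ is degenerate and not transitive, then either $K$ is an exceptional simple group, or $W$ is one of the following matrix spaces: the adjoint module of a classical simple group, the traceless quaternionic Hermitian matrices under $\Sp(m)$, or $\HH^{a\times b}$ under $\Sp(a)\times\Sp(b)$ with $a,b\geq2$.
In these matrix spaces, $y_0$ is a multiple of a partial isometry of rank at most $4$.
\end{lemma}

\begin{proof}
Real type forces $K$ to be semisimple.
Write $2\lambda=\alpha+\beta$.
If $K$ is not simple, then $\alpha$ and $\beta$ belong to different factors and each is twice a weight, which gives $\HH^{a\times b}$.
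Suppose $K$ is simple and classical.
If $\alpha=\beta$, then $\lambda$ is a dominant root, which gives the adjoint module, the vector module of $\SO(2m+1)$, or the Hermitian matrices.
Otherwise, the integrality of $\lambda$ makes both Cartan integers of $\alpha$ and $\beta$ even, and so $\alpha\perp\beta$.
In standard coordinates, the only further modules of real type are then the vector module of $\SO(2m)$ and the spin modules of $\operatorname{Spin}(7)$, $\operatorname{Spin}(8)$ and $\operatorname{Spin}(9)$, all of which are transitive.
Finally, in the three matrix spaces, $y_0$ is respectively conjugate to a multiple of the highest coroot, supported on one pair of off-diagonal entries, or supported on one entry.
\end{proof}

\begin{lemma}
\label{lem.top}
\leavevmode
\begin{itemize}
\item[(a)]
If $W$ is neither degenerate nor a quaternionic sphere, then $\|Xy_0\|=\|Xv\|$ for every $X\in\kk'$,
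\begin{equation}
\label{eq.Q}
Q_{y_0}=\lambda\lambda^\top+\tfrac12|\ad\lambda|,
\end{equation}
and there is a quartic covariant $P\colon W\to\operatorname{Sym}^2\kk'$ with $P(y_0)=\lambda\lambda^\top$.
\item[(b)]
If $K$ has real type, then $Ky_0$ is a connected component of the common zero set of some polynomials whose degrees are bounded by an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
(a)
In real type, $Xv$ and $X\bar v$ have no weights in common, which gives the first claim.
On the Cartan subalgebra, $\|Xv\|^2=\langle\lambda,X\rangle^2$.
On the real root plane of $\alpha>0$, it holds that $\|Xv\|^2=\frac12\langle\lambda,\alpha\rangle\|X\|^2$.
These pieces send $v$ to different weight spaces, and \eqref{eq.Q} follows.

Given an orthonormal basis $\{X_a\}$ of $\kk'$, consider the equivariant operator $\Phi:=\sum_a\ad X_a\otimes\ad X_a$ on $\operatorname{Sym}^2\kk'$.
It satisfies $\Phi(XX^\top)=|\ad X|^2$.
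Since $|\ad\lambda|$ annihilates $\lambda$, squaring \eqref{eq.Q} gives
\[
Q_{y_0}^2=\big(\|\lambda\|^2+\tfrac14\Phi\big)(\lambda\lambda^\top).
\]
By the Casimir eigenvalue formula, the least eigenvalue of $\Phi$ is $-\max\|\theta\|^2$, where $\theta$ ranges over the highest roots of the simple ideals.
(It is attained on a component of highest weight $2\theta$.)
Since $2\langle\lambda,\theta\rangle\geq\|\theta\|^2$ and $2\lambda\neq\theta$, Cauchy--Schwarz gives $\|\lambda\|>\|\theta\|/2$.
We may therefore define $P(y):=(\|\lambda\|^2+\frac14\Phi)^{-1}(Q_y^2)$.

(b)
If $W$ is transitive, then $Ky_0$ is the unit sphere, so assume otherwise.
If $W$ is not degenerate, then $Ky_0$ satisfies the equations
\[
\|y\|^2=1,\qquad
P(y)^2=\|\lambda\|^2P(y),\qquad
\tr P(y)=\|\lambda\|^2,\qquad
\tr(P(y)Q_y)=\|\lambda\|^4,
\]
which have degree at most $8$.
Conversely, any solution has $P(y)=\xi\xi^\top$ with $\|\xi\|=\|\lambda\|$ and $\|\xi y\|=\|\lambda\|^2$.
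Apply an element of $K$ to make $\xi$ dominant.
Every weight $\eta$ satisfies $|\langle\eta,\xi\rangle|\leq\|\lambda\|^2$, with equality only if $\eta=\pm\xi$.
It follows that $\xi=\lambda$ and $y\in\C v+\C\bar v$.
The real unit vectors in this plane form the orbit of $y_0$ under the maximal torus.

In the matrix spaces of Lemma~\ref{lem.degenerate}, $Ky_0$ satisfies an equation $yy^*y=cy$, whose solutions form finitely many orbits.
The exceptional groups have finitely many degenerate modules, and in each of them, finitely many invariants separate the orbits.
\end{proof}

Next, we find a feature that all modules of a given simple factor have in common.
Call a simple algebra $\s$ \textbf{large} if its rank is at least $25$.
If $\s$ is large or has rank one, then write it as $\so(m)$, $\su(m)$ or $\mathfrak{sp}(m)$, choosing $\so(3)$ in rank one.
Let $E_\s$ denote the traceless Hermitian $m\times m$ matrices over $\R$, $\C$ or $\HH$, respectively.
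This is a nontrivial irreducible module for the adjoint group of $\s$, and hence for any compact connected group whose Lie algebra has $\s$ as an ideal.

\begin{lemma}
\label{lem.feature}
Let $\s$ be a simple ideal of $\kk$.
Suppose that $\s$ is large, or that $\s$ has rank one and $W$ is not a quaternionic sphere.
Then there is a nonzero homogeneous covariant $\beta\colon W\to E_\s$ of degree at most $4$.
\end{lemma}

\begin{proof}
If $W$ is transitive or degenerate, then it is the standard module of $\s$ or one of the matrix spaces of Lemma~\ref{lem.degenerate}, and we take the traceless part of $yy^*$ (or $y^*y$).
Otherwise, let $X_\s$ denote the $\s$-component of $X\in\kk'$, and let $\pi\colon\operatorname{Sym}^2\kk'\to E_\s$ be the linear map that sends $XX^\top$ to the traceless part of the matrix $-X_\s^2$.
Then $\pi\circ P$ works unless $\lambda_\s^2$ is scalar.
In that case, $\s$ is large and $\lambda_\s=cJ$ with $c>0$ and $J^2=-\operatorname{id}$.
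We claim that $\beta(y):=\pi((Q^\s_y)^2)$ then works, where $Q_y^\s$ is the compression of $Q_y$ to $\s$.

Put $b:=12$ and $a:=m-b>b$.
There is a Weyl conjugate $\tilde\lambda$ of $\lambda$ with $\tilde\lambda_\s=c\tilde J$, where $-J\tilde J=D:=\operatorname{diag}(\operatorname{id}_a,-\operatorname{id}_b)$.
Let $\tilde y_0$ be the corresponding top vector.
In standard coordinates, a root has at most two nonzero entries, whereas $\lambda_\s\pm\tilde\lambda_\s$ have at least six.
Hence, $Xy_0\perp X\tilde y_0$ for every $X\in\s$, and \eqref{eq.Q} gives
\[
Q^\s_{y_0+\tilde y_0}=Q^\s_{y_0}+Q^\s_{\tilde y_0},
\qquad
Q^\s_{y_0}=\lambda_\s\lambda_\s^\top+c\,\Pi_J,
\qquad
Q^\s_{\tilde y_0}=\tilde\lambda_\s\tilde\lambda_\s^\top+c\,\Pi_{\tilde J},
\]
where $\Pi_J$ projects onto the members of $\s$ that anticommute with $J$.
The projections $\Pi_J$ and $\Pi_{\tilde J}$ commute and annihilate the Cartan subalgebra.
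Thus, $\beta(y_0+\tilde y_0)-\beta(y_0)-\beta(\tilde y_0)$ is the traceless part of
\begin{equation}
\label{eq.cross}
2c^2\Big(\langle\lambda_\s,\tilde\lambda_\s\rangle D-\sum_iZ_i^2\Big),
\end{equation}
where $\{Z_i\}$ is an orthonormal basis of the members of $\s$ that anticommute with both $J$ and $\tilde J$.
These commute with $D$, and so they form a block diagonal space $\mathfrak{p}_a\oplus\mathfrak{p}_b$.
Over $\R$, $\C$ and $\HH$, the ratio $(\dim\mathfrak{p}_a)/a$ equals $(a-2)/4$, $a/2$ and $a+1$, each of which increases with $a$.
Also, $\langle\lambda_\s,\tilde\lambda_\s\rangle$ is a positive multiple of $a-b$.
As such, both terms in \eqref{eq.cross} have a larger average diagonal entry on the first block than on the second, and their sum is not scalar.
\end{proof}

For groups of bounded rank, a limiting argument gives more:

\begin{lemma}
\label{lem.spectrum}
Fix a compact connected simple group $K$.
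All but finitely many irreducible real $K$-modules contain a vector $y$ for which $Q_y$ has simple spectrum.
\end{lemma}

\begin{proof}
Otherwise, there is a sequence of counterexamples with $\|\lambda\|\to\infty$ and $\lambda/\|\lambda\|\to\xi$.
Fix $X\in\kk$.
Its operator norm is $O(\|\lambda\|)$, and the computation behind \eqref{eq.Q} gives $\|Xv-i\langle\lambda,X\rangle v\|=O(\|\lambda\|^{1/2})$.
Select $g_a\in K$ such that the vectors $\xi_a:=\operatorname{Ad}(g_a)\xi$ form a basis of $\kk$, and put $y_a:=g_ay_0$.
Then
\[
\|\lambda\|^{-2}X^2y_a+\langle\xi_a,X\rangle^2y_a\to0.
\]
For a suitable $X$, the numbers $\langle\xi_a,X\rangle^2$ are distinct.
Since $X^2$ is symmetric, the $y_a$ are asymptotically orthonormal.
For $y:=\sum_a\epsilon^ay_a$, it follows that $\|\lambda\|^{-2}Q_y\to\sum_a\epsilon^{2a}\xi_a\xi_a^\top$.
By Courant--Fischer, the $a$th largest eigenvalue of this limit has order $\epsilon^{2a}$.
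For small $\epsilon$, the limit therefore has simple spectrum, a contradiction.
\end{proof}

We can now treat a single irreducible summand.

\begin{lemma}
\label{lem.irreducible}
Suppose $t$ exceeds a suitable absolute constant and $G\leq\SO(W)$ is irreducible but not transitive.
For almost every $y\in W$, the algebra $\h_t(y)'$ is an enlargement of $\g'$.
It can only contain $\hat\s$ if $\s$ is not large and $\End_G(W)\neq\HH$.
In particular, it belongs to a finite list of subalgebras of $\so(W)$ that does not depend on $y$.
\end{lemma}

\begin{proof}
Call a connected group $H$ between $G$ and $\SO(W)$ \emph{tight} if $\dim Y_H=\dim Y_G$ and $H$ has real type precisely when $G$ does.
This only depends on the conjugacy class of $\h'$.
Indeed, $H$ has real type precisely when $\h'$ has zero centralizer in $\so(W)$, and $\dim Y_H$ can be read from any irreducible $\h'$-submodule of $W\otimes\C$.
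We first show that $H_t(y)$ is tight whenever $\dim\h_t(y)$ is minimal, which holds for almost every $y$.

To this end, we move $y$ to the top vector $y_0$.
Along the line $y(\tau):=(1-\tau)y_0+\tau y$, the kernel $\h_t(y(\tau))$ has minimal dimension for all but finitely many $\tau$, and it depends rationally on $\tau$.
It therefore extends to a continuous path $\h_\tau$ in a Grassmannian, consisting of subalgebras with $\g\subseteq\h_\tau\subseteq\h_t(y(\tau))$.
The semisimple subalgebras of $\so(W)$ form finitely many conjugacy classes, each of which is compact.
The set of $\tau$ for which $\h_\tau'$ lies in a given class is closed, as one sees by taking limits of the commutator subalgebras and of the centers separately.
By connectedness, all of the $\h_\tau'$ are conjugate.
As such, it suffices to show that every connected $H$ with $G\leq H\leq H_t(y_0)$ is tight.
(Such a group is closed, since its center acts by scalars.)

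\medskip

\textbf{Case I.}
$G$ does not have real type.
The orbit $Gv$ consists of the unit vectors in the cone over $Y_G$, which is cut out by complex quadrics.
Lemma~\ref{lem.equations}(a) then gives $Hv=Gv$, and it remains to show that $H$ is complex linear.
Write $A\in\h$ as $A_++A_-$ with $A_+$ linear and $A_-$ antilinear.
Let $q$ be a symmetric complex bilinear form with $q(w,w)=0$ on the cone.
Then $q(w,Aw)=0$ on the cone, and replacing $w$ with $iw$ gives $q(w,A_-w)=0$.
The function $q(w,A_-u)$ is holomorphic in $w$ and antiholomorphic in $u$, and it vanishes on the diagonal of the punctured cone, which is a connected complex manifold.
Hence, it vanishes for all $w$ and $u$ in the cone.
Since the cone spans, $A_-W$ lies in the common kernel of all such $q$.
This kernel is $G$-invariant, and it is not $W$ since $W$ is not transitive.
Thus, $A_-=0$.

\medskip

\textbf{Case II.}
$G$ has real type.
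Then so does $H$, and $y_0$ is also a top vector for $H$ since $Y_G\subseteq Y_H$.
Lemmas~\ref{lem.equations}(a) and~\ref{lem.top}(b) give $Hy_0=Gy_0$.
In particular, $H$ is not transitive.
If $W$ is not degenerate for $H$, then Lemma~\ref{lem.top}(a) gives
\[
\dim Hv=\dim Hy_0=\dim Gy_0\leq\dim Gv,
\]
and so $H$ is tight.
If $W$ is the adjoint module of $H$, then $\g\subseteq\h$ is a $G$-submodule, and so $G=H$.
In the remaining cases of Lemma~\ref{lem.degenerate}, every simple ideal of $\h$ is symplectic or exceptional, and the annihilator of $y_0$ projects to a proper subalgebra of each.
Since $\h$ is the sum of $\g$ and this annihilator, Proposition~\ref{prop}(d) implies that $\g$ projects onto each simple ideal.
A diagonal subgroup of $\Sp(a)\times\Sp(a)$ has a nonzero fixed vector in $\HH^{a\times a}$, and so again $G=H$.

\medskip

Thus, $H:=H_t(y)$ is tight for almost every $y$.
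Using the same $\W$ for both groups, we have $Y_G=Y_H$, and so $\h'$ is an enlargement by Lemma~\ref{lem.enlarge}.
Suppose it contains $\hat\s$.
This subalgebra is determined by the complex structure on $\W$.
It is therefore unique unless $\End_G(W)=\HH$, in which case it is unique up to conjugation by $\Sp(1)$.

If $G$ does not have real type, then Lemmas~\ref{lem.equations}(a) and~\ref{lem.exclude} confine $y$ to a null set unless $\W$ is $\C^7$ or $\C^8$, since $\C^{2m}$ is transitive.
In these two cases, $\s$ is not large and $\End_G(W)=\C$.
If $G$ has real type and $\s$ is large, then $U$ is self-dual under $\hat\s$, which forces $\hat\s=\so(2m)$.
Apply Lemma~\ref{lem.feature} to the group $G\hat S$ and the ideal $\hat\s$, and let $e\in\R^{2m}$ be a unit vector fixed by $S$.
The $G$-invariant $e^\top\beta(\cdot)e$ is constant on $\hat Sy$ only if $\beta(y)=0$, which again confines $y$ to a null set.
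\end{proof}

It remains to show that $H$ moves the different summands in concert.

\begin{proof}[Proof of Theorem~\ref{thm.real}]
Part (a) is a special case of (b), and $G'x\subseteq H'x$ is immediate.
By Lemma~\ref{lem.normal}, we may take $x\in\mathcal{S}$ and $H=H(x)$, and replace $G$ by its image in $\prod_j\SO(W_j)$.
We choose $t_0$ large enough for Lemma~\ref{lem.irreducible} and at least twice the degree of every $G$-invariant used below.
All of these invariants are then constant on $Hx$ by Lemma~\ref{lem.equations}(a).

The image of $\h$ in $\so(W_j)$ lies between the image of $\g$ and $\h_t(x_j)$, and $x_j$ is uniform on the unit sphere.
As such, this image is described by Lemma~\ref{lem.irreducible} or, if $W_j$ is transitive, by Proposition~\ref{prop}(a).

Fix a simple ideal $\s\subseteq\g$, and let $\n$ be the ideal of $\h$ that it generates.
Then $\n$ is semisimple and acts trivially wherever $\s$ does.
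Let $I$ denote the set of $j$ for which $\s$ acts nontrivially on $W_j$, omitting the quaternionic spheres if $\s$ has rank one.
For $j\in I$, the image of $\n$ in $\so(W_j)$ is simple.
Indeed, it is $\s$ or $\hat\s$ if $W_j$ is not transitive, and otherwise it is $\so(3)$ or the only simple ideal of rank at least two in a transitive algebra.
Thus, exactly one simple ideal $\n_j$ of $\n$ acts nontrivially on $W_j$.

First, we claim that
\begin{equation}
\label{eq.link}
\text{if $\s$ is large or has rank one, then $\n_i=\n_j$ for all $i,j\in I$.}
\end{equation}
Lemma~\ref{lem.feature} gives covariants $\beta_j\colon W_j\to E_\s$, and $\beta_j(x_j)\neq0$ almost surely.
Suppose $\n_i\neq\n_j$.
Then for each $g\in S$, some member of $H$ acts as $g$ on $W_i$ and trivially on $W_j$.
Since $\langle\beta_i,\beta_j\rangle$ is a $G$-invariant of degree at most $8$, the function $g\mapsto\langle g\beta_i(x_i),\beta_j(x_j)\rangle$ is constant.
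This is impossible for nonzero vectors in a nontrivial irreducible module.

Next, we claim that
\begin{equation}
\label{eq.same}
\text{if $\s$ has rank at least two, then $\n x=\s x$.}
\end{equation}
There are two cases.

\medskip

\textbf{Case I.}
$\s$ is large.
Then $\n$ is simple by \eqref{eq.link}.
If some $W_j$ with $j\in I$ is not transitive, then $\n=\s$ by Lemma~\ref{lem.irreducible}.
Suppose they are all transitive.
If $|I|=1$, then $\n x$ and $\s x$ both equal the tangent space of a sphere.
Otherwise, take distinct $i,j\in I$, and suppose for contradiction that $\n\neq\s$.
By Proposition~\ref{prop}(a), we may identify both $W_i$ and $W_j$ with the standard module of $N$.
Then $\F_0:=\End_N(W_j)$ is strictly contained in $\F:=\End_S(W_j)$.
The line $\F x_i=\Hom_S(W_i,W_j)x_i$ does not depend on the identification, and it almost surely misses $x_j$.
In particular, $x_j$ has a nonzero component in $(\F_0x_i)^\perp$.
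The stabilizer of $x_i$ in $N$ is transitive on the unit sphere of this subspace, which meets both $\F x_i$ and $(\F x_i)^\perp$.
Hence, $N$ changes the length of the projection of $x_j$ onto $\F x_i$.
But the squared length is proportional to the quartic $G$-invariant $\sum_a\langle\phi_ax_i,x_j\rangle^2$, where $\{\phi_a\}$ is an orthonormal basis of $\Hom_S(W_i,W_j)$.
This is a contradiction.

\medskip

\textbf{Case II.}
$\s$ is not large.
Then $\s$ and the $\n_j$ have absolutely bounded dimension.
For each $j\in I$, we construct a quadratic $N$-covariant $\kappa_j$ on $W_j$ such that
\begin{itemize}
\item[(i)]
$\kappa_j$ takes values in a space of absolutely bounded dimension,
\item[(ii)]
$\kappa_j$ is invariant under the centralizer of $N$ in $\OO(W_j)$, and
\item[(iii)]
if a subalgebra $\kk\subseteq\n$ annihilates $\kappa_j(x_j)$, then $\kk^+x_j=0$.
\end{itemize}
Since $N$ is normal in the connected group $H$, the module $W_j$ is isotypic under $N$.
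Write $W_j=\F^{p\times q}$, where $N$ acts irreducibly on $\F^p$ with commutant $\F$.
If $W_j$ is transitive, then $q=1$ and $p$ is bounded.
If not, then the image of $\n$ comes from a finite list that does not depend on $x$, and so we may treat $x_j$ as generic with respect to it.

If $p$ exceeds a suitable absolute constant, then let $\kappa_j(y)$ be the operator $Q_y$ on $\n_j$.
By Lemma~\ref{lem.spectrum}, its discriminant is a nonzero polynomial in $y$, and so $\kappa_j(x_j)$ has simple spectrum.
No nonzero skew-symmetric operator commutes with it, which gives (iii).
If $p$ does not exceed this constant, then put $\kappa_j(y):=yy^*$.
The nonzero eigenvalues of $x_jx_j^*$ are simple over $\F$, and so $\kk$ acts on each of the corresponding eigenlines through a subalgebra of $\mathfrak{sp}(1)$.
Thus, $\kk^+$ annihilates the column space of $x_j$, which again gives (iii).

Let $\tilde\s$ denote the normalizer of $\s$ in $\n$, that is, the sum of $\s$ and its centralizers in the simple ideals of $\n$.
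The centralizer in $\n_j$ is zero if $W_j$ is not transitive, and otherwise it embeds in $\mathfrak{sp}(1)$.
Hence, $\tilde\s^+=\s$.
Also, the projection of $\g$ onto the ideal $\n$ lies in $\tilde\s$.

Select any $I_1\subseteq I$ with $|I_1|\leq\dim\s+1$, and put $\kappa:=(\kappa_j)_{j\in I_1}$.
The action of $\tilde S$ on the target of $\kappa$ is determined by the semisimple algebra $\sum_{j\in I_1}\n_j$, a homomorphism of $\s$ into it, and one of its modules.
All of these have bounded dimension, and so there are finitely many possibilities up to isomorphism.
As such, the $\tilde S$-orbits are separated by invariants of absolutely bounded degree.
By (ii), composing these with $\kappa$ produces $G$-invariants.
It follows that $N\kappa(x)=\tilde S\kappa(x)$, meaning $\n=\tilde\s+\kk$, where $\kk$ is the annihilator of $\kappa(x)$.
Since $\n=\n^+$, Proposition~\ref{prop}(e) gives $\n=\s+\kk^+$.
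By (iii), every $A\in\n$ therefore agrees with some member of $\s$ on $(x_j)_{j\in I_1}$.

Finally, select $I_0\subseteq I$ with $|I_0|\leq\dim\s$ such that $(x_j)_{j\in I_0}$ has the same annihilator in $\s$ as $x$.
Given $A\in\n$ and $j\in I$, take $X_j\in\s$ that agrees with $A$ on the components indexed by $I_0\cup\{j\}$.
Each difference $X_i-X_j$ annihilates the components indexed by $I_0$, and hence all of $x$.
Thus, $Ax=X_jx$, which proves \eqref{eq.same}.

\medskip

Every simple ideal of $\h^+$ acts faithfully on some $W_j$, where its image contains that of a simple ideal of $\g^+$.
Hence, $\h^+$ is the sum of the ideals $\n$ in \eqref{eq.same}, and $\h^+x=\g^+x$.
Since $G^+x\subseteq H^+x$ are compact connected manifolds of the same dimension, they are equal.

Now let $V_0$ denote the sum of the $W_j$ that are not quaternionic spheres.
Consider a simple ideal of $\h^-$ that acts nontrivially on some $W_i\subseteq V_0$.
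By Lemma~\ref{lem.irreducible} and Proposition~\ref{prop}(a), it acts there as a rank-one ideal $\s\subseteq\g$, and so it is the corresponding $\n_i$.
By \eqref{eq.link}, the other simple ideals of $\n$ act trivially on $V_0$, and so $\n_i$ and $\s$ have the same image in $\so(V_0)$.
Thus, every member of $H^-$ agrees on $V_0$ with a member of $G^-$.
On a quaternionic sphere $\HH^m$ with $m\geq2$, both $H^-$ and $G^-$ commute with $\Sp(m)$, and so they act by scalars.
For $m=1$, any two vectors of equal length differ by a unit scalar.
Overall, $H^-x\subseteq CG^-x$, and
\[
H'x=H^-H^+x=H^-G^+x=G^+H^-x\subseteq G^+CG^-x=CG'x.
\qedhere
\]
\end{proof}

Finally, we show that none of the qualifications in these theorems can be dropped:

\begin{theorem}
\label{thm.sharp}
For every $t$, Theorem~\ref{thm.real}(a) becomes false if one
\begin{itemize}
\item[(a)] replaces the commutator subgroups with $H$ and $G$,
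\item[(b)] allows quaternionic spheres, even for semisimple $G$, or
\item[(c)] allows every $x$, even for simple $G$.
\end{itemize}
Furthermore, $t_0\geq8$, and moments of order at most three do not suffice in Theorem~\ref{thm.complex}.
\end{theorem}

\begin{proof}
(a)
Let the circle act on $\C^2$ with weights $1$ and $t+1$.
Its invariants of degree at most $t$ are polynomials in $|z_1|^2$ and $|z_2|^2$.
By Lemma~\ref{lem.equations}(b), $H_t(x)$ contains a $2$-torus.

(b)
Take $k>t$, and let $\Sp(1)^k$ act on $\HH^k$ by $q_j\mapsto a_jq_j\bar a_{j+1}$, with indices modulo $k$.
(This is the gauge action on a cycle.)
Any $k-1$ entries of a random point of $Gx$ are independent and uniform on spheres, and so $H_t(x)$ contains $\SO(4)^k$.
However, the Wilson loop $\operatorname{Re}(q_1\cdots q_k)$ is constant on $Gx$, and it is not constant on a product of spheres.

(c)
By~\cite{SZ}, there is a spherical $t$-design $\{u_j\}_{j\in[m]}$ in $\R^3$ with $m\geq5$.
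Let $\SO(m)$ act by conjugation on triples of symmetric matrices, and let $x$ be the diagonal triple with joint spectrum $\{u_j\}_{j\in[m]}$.
The group $\SO(3)$ acts by mixing the three matrices, and this commutes with $\SO(m)$.
A diagonal triple has the same orbit under $\SO(m)$ and $\OO(m)$, and the $\OO(m)$-invariants are generated by traces of words~\cite{Procesi}.
By the design property, the traces of words of length at most $t$ are constant on $\SO(3)x$.
Thus, $R\cdot\M_k(x)=\M_k(Rx)=\M_k(x)$ for $R\in\SO(3)$ and $k\leq t$, and so $\SO(3)\leq H_t(x)'$.
However, $Rx\in Gx$ only if $R$ permutes the design.

For the last statement, the adjoint invariants of $E_8$ of degree at most $7$ are polynomials in the squared norm.
The same holds up to degree $3$ for $\SU(2)$ acting irreducibly on $\C^4$.
Neither action is transitive.
\end{proof}

\section{Application to density estimation}

The density estimation problem in~\cite{CMP} asks for many new draws from a symmetric manifold, given a few.
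For a generic orbit, we can solve this problem exactly.
In fact, the given points need not be uniformly distributed, and they may all come from a small patch.

Given a sample $\{x_i\}_{i\in[n]}$ of $M=Gx$, compute the space $\mathcal{I}$ of polynomials of degree at most $t_0$ that vanish on the sample, and put
\[
T_i:=\{\nabla f(x_i):f\in\mathcal{I}\}^\perp,
\qquad
\kk:=\{A\in\so(d):Ax_i\in T_i\text{ for every }i\in[n]\}.
\]
This is Lie PCA over $\so(d)$, with local PCA replaced by the gradient construction of generalized PCA~\cite{VMS}.
The space $T_i$ can be much larger than $T_{x_i}M$, since $M$ need not be cut out in bounded degree, even locally.
By Theorem~\ref{thm.real}, this does no harm:

\begin{theorem}
\label{thm.exact}
Select any closed connected $G\leq\OO(d)$ for which no irreducible summand is a quaternionic sphere.
For almost every $x$, the following holds.
Draw $n=\binom{d+t_0}{t_0}$ independent points from any distribution that has a density on $M=Gx$.
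Then $\kk$ and $\kk'$ can be computed in $d^{O(1)}$ arithmetic operations, and almost surely, the corresponding connected group $K$ satisfies the following:
\begin{itemize}
\item[(a)]
$K'y=G'y$ for every $y\in M$.
In particular, if $G$ is semisimple, then $M=K'x_1$, and a Haar-random member of $K'$ takes $x_1$ to a uniform draw from $M$.
\item[(b)]
Whether or not $G$ is semisimple, the Lie algebra of $\{h\in\OO(d):hM=M\}$ equals $\{A\in\kk:Ax_1\in T_{x_1}M\}$.
Thus, a single true tangent space then determines $M$.
\end{itemize}
The same holds for every closed connected $G\leq\U(d)$, with $\U(d)$ in place of $\OO(d)$, real polynomials of degree at most $4$, and $n=\binom{2d+4}{4}$.
\end{theorem}

\begin{proof}
Every step is linear algebra of size $d^{O(1)}$.
Since $M$ is a connected analytic manifold, a polynomial that does not vanish on $M$ almost surely does not vanish at the next sample point.
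Each point therefore reduces the dimension of $\mathcal{I}$ until $\mathcal{I}$ consists of the polynomials of degree at most $t_0$ that vanish on $M$, and this takes at most $n$ points.
For $f\in\mathcal{I}$, the polynomial $y\mapsto\langle\nabla f(y),Ay\rangle$ has degree at most $t_0$, and so it vanishes on the sample precisely when it lies in $\mathcal{I}$.
Thus, $K$ is the connected stabilizer of $\mathcal{I}$ in $\OO(d)$.
It contains $G$, and every $G$-invariant of degree at most $t_0$ is constant on $Kx$.
Lemma~\ref{lem.equations}(b) gives $K\leq H_{t_0}(x)$, and so $K'x=G'x$ by Theorem~\ref{thm.real}.
Since $G$ normalizes both $K'$ and $G'$, (a) follows.

For (b), the containment ($\subseteq$) is immediate.
For ($\supseteq$), write $A=A'+Z$ with $A'\in\kk'$ and $Z$ central in $\kk$.
By (a), $A'$ is tangent to $M$ everywhere, and so $Zx_1\in T_{x_1}M$.
Then $Zgx_1=gZx_1\in T_{gx_1}M$ for every $g\in G$.
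Hence, $A$ is tangent to the compact manifold $M$, and its flow preserves $M$.
The unitary statement follows in the same way from Theorem~\ref{thm.complex} with $\ell=1$.
\end{proof}

For noisy data, Algorithm~\ref{alg} attains the parametric rate without knowledge of the noise level or of the dimension of the Lie algebra:

\begin{theorem}
\label{thm.noise}
Fix $G$, $x$ and $t$, and draw independent $z_i=g_ix+\xi_i$, where $g_i$ is Haar distributed and $\xi_i$ independently follows a fixed $\OO(d)$-invariant law with $2t$ finite moments.
As $n\to\infty$, the projection onto the output of Algorithm~\ref{alg} differs from the projection onto $\h_t(x)'$ by $O(n^{-1/2})$ in probability.
\end{theorem}

\begin{proof}
The empirical moments have error $O(n^{-1/2})$ in probability, and hence so does $\Sigma$.
By Lemma~\ref{lem.equations}(c), the limit of $\Sigma$ has kernel $\h_t(x)$.
With probability tending to one, the threshold $n^{-1/4}$ separates the perturbed zero eigenvalues from the others, and then the corresponding spectral projection has error $O(n^{-1/2})$.
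The operator $\sum_{a,b}[A_a,A_b]\otimes[A_a,A_b]$ is a polynomial function of this projection, and its limit has range $\h_t(x)'$.
The same argument then applies to the last step.
\end{proof}

\section{Discussion}

We showed that the symmetries of a generic orbit are encoded in an absolutely bounded number of moments, apart from phases that no bounded number of moments can detect.
Several questions remain.
First, we did not compute $t_0$.
Our proof uses the degrees of generating invariants for a finite list of representations, and it would be interesting to know how far the optimal value is from the lower bound of $8$.
Next, Theorem~\ref{thm.exact} assumes exact data and exact arithmetic, while the constant in Theorem~\ref{thm.noise} depends on $G$, $x$ and the noise.
We have not shown that the least nonzero eigenvalue of $\Sigma$ is inverse polynomial in $d$ for a Gaussian $x$, as one would need for a polynomial sample bound with noise.
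Also, Lemma~\ref{lem.normal} uses the fact that $G$ preserves a known inner product, whereas Lie PCA applies to arbitrary subgroups of $\operatorname{GL}(d)$.
Do equations of bounded degree still determine the symmetries in that setting?
Finally, Theorem~\ref{thm.complex} allows the data to come from several unlabeled orbits, as in data augmentation, and we expect a real analog of this statement.

\end{document}
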